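# Limits and Limiting Directions of Primal-Dual Potential-Reduction Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous trajectories of two primal-dual potential-reduction methods, with potential parameter $\rho$, on linear and semidefinite programs of order $n\ge2$ whose primal and dual are strictly feasible. For the primal-dual Iri-Imai method with $\rho\ge 2n$, we prove that every trajectory converges, which settles a problem left open by Tütüncü. The limit lies in the relative interior of a face of the optimal set that is selected explicitly by the starting point. In linear programming the limit is the analytic center of that face, and for almost every starting point it is a vertex. For the Kojima-Mizuno-Yoshise method with Nesterov-Todd scaling and $\rho>n$, we prove that every trajectory converges to the limit of the central path, with or without strict complementarity. We also find the exact range of $\rho$ in which all of these trajectories are tangent to the central path. Under strict complementarity the threshold is $2n$, $3n$ or $\infty$. Without it, the trajectories can spiral and have no limiting direction.

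**Key words:** linear programming, semidefinite programming, potential-reduction methods, central path, continuous trajectories.

**AMS subject classification:** 90C05, 90C22, 90C51

## 1 Introduction

The search direction of an interior-point method defines a vector field on the interior of the feasible region. Its integral curves describe the method in the limit of short steps. For linear programming (LP), Adler and Monteiro [1] analyzed these curves for affine scaling, and Monteiro [14] did so for primal potential reduction.

Tütüncü [22] considered two primal-dual methods that reduce the Tanabe-Todd-Ye potential [19, 20] with parameter $\rho$. The first is the method of Kojima, Mizuno, and Yoshise (KMY) [11]. He proved that its trajectories converge to the analytic center of the optimal face, and that their direction of approach changes at $\rho=2n$. The second is the primal-dual variant [21] of the Iri-Imai method [10], which applies Newton's method to the exponential of the potential. For these *Newton trajectories* he showed that the duality gap tends to zero, and he left their convergence open.

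This article treats both families for semidefinite programming (SDP), which includes LP. We assume that the primal and the dual are strictly feasible, that $\rho>n$ for the KMY method, and that $\rho\ge2n$ for Newton's method.

The Newton trajectories converge, but in general not to the analytic center. The trajectory from $(X^0,S^0)$ ends in the relative interior of the face of the optimal set on which $(X^0)^{-1}\bullet X+(S^0)^{-1}\bullet S$ is smallest (Theorem 4.2). For almost every starting point this face is a single point. In LP the limit is always the analytic center of this face, and we also compute the direction and rate of approach (Theorem 5.3). There, no Newton trajectory other than the central path is tangent to the central path.

The KMY trajectories converge to the limit of the central path on every such SDP (Theorem 4.1). They are all tangent to the central path if and only if
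$$\rho<n\left(1+\frac1{\kappa-\omega}\right),$$
where $\kappa$ is the order of convergence of the central path and $\omega$ is the order of the diameter of the sublevel sets of the gap (Theorem 5.1). Under strict complementarity we recover the trichotomy of [22], together with a case that cannot occur in LP. If the solution is unique and both optimal matrices are nonzero on a common block, the threshold is $3n$ (Theorem 5.2). Without strict complementarity, almost all trajectories may spiral (Proposition 5.1). All of our results concern trajectories, and we make no claim about discrete iterates.

Several of our tools are known. A Newton flow moves the gradient along a ray; Bayer and Lagarias [4] exploited this for barrier functions, and Iri [9] studied the integrability of interior-point vector fields. Convergence proofs by real algebraic geometry were given for the central path in [7, 2] and for weighted central paths in [13]. The scaled variables are those of Nesterov and Todd [15] and Sturm and Zhang [18]. The closest work on SDP trajectories is that of Sim and Zhao [17] and Sim [16]. They study off-central paths of directions without a centering term, for which the eigenvalues of $XS$ obey a law like the one in Proposition 3.1. These papers do not treat the dependence on $\rho$.

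Section 2 defines the two directions, and Section 3 integrates the corresponding equations. Section 4 identifies the limits, and Section 5 the directions of approach. We write $X\bullet S=\operatorname{tr}XS$ and $\{A,B\}=AB+BA$. The norm $\|\cdot\|$ is the Frobenius norm, or the induced norm for linear maps on matrices. A dot denotes $d/dt$, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. "Almost every" refers to Lebesgue measure on the affine hull of the feasible set.

## 2 Primal-Dual Search Directions

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with a fixed block-diagonal structure, where $n\ge2$. LP is the case of $1\times1$ blocks. Given a subspace $L\subset\mathbb S$ and $C,D\in\mathbb S$, consider the dual pair
$$\min\{C\bullet X: X\in D+L,\ X\succeq0\},\qquad \min\{D\bullet S: S\in C+L^\perp,\ S\succeq0\}.$$
We identify $z=(X,S)$ with $\operatorname{diag}(X,S)$. Put $\mathcal L=L\times L^\perp$ and $\mathcal A=(D,C)+\mathcal L$, and write elements of $\mathcal L$ as $h=(H_X,H_S)$. Let $\mathcal F$ and $\mathcal F^0$ be the sets of positive semidefinite and positive definite points of $\mathcal A$. We assume that $\mathcal F^0\ne\emptyset$.

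The gap $\gamma(z)=X\bullet S$ is affine on $\mathcal A$. Its derivative is $\gamma'[h]=S\bullet H_X+X\bullet H_S$, for any $z\in\mathcal A$. Orthogonality of $L$ and $L^\perp$ gives
$$X\bullet\tilde S+\tilde X\bullet S=\gamma(z)+\gamma(\tilde z)\qquad(z,\tilde z\in\mathcal A).\tag{1}$$
Taking $\tilde z\in\mathcal F^0$ shows that the sublevel sets of $\gamma$ in $\mathcal F$ are compact. The optimal set $\Omega=\{z\in\mathcal F:\gamma(z)=0\}$ is nonempty, and we let $T=\operatorname{span}(\Omega-\Omega)$.

For $z\in\mathcal F^0$, put $\mu=\gamma(z)/n$ and $\|h\|_z=\|z^{-1/2}hz^{-1/2}\|$. We call $z$ *central* if $XS=\mu I$. The potential and its exponential are
$$\Phi(z)=\rho\ln\gamma(z)-\ln\det z,\qquad F=e^{\Phi}.$$
Derivatives are taken along $\mathcal L$, and linear functionals on $\mathcal L$ are identified with elements of $\mathcal L$. Thus
$$\Phi'(z)[h]=\rho\,\gamma'[h]/\gamma(z)-z^{-1}\bullet h.$$

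Let $\rho>n$ and $\sigma=n/\rho$, and let $W\succ0$ solve $WSW=X$. The *KMY direction* with Nesterov-Todd scaling [11, 15] is the unique $(\Delta X,\Delta S)\in\mathcal L$ with
$$\Delta X+W\Delta S\,W=\sigma\mu S^{-1}-X.\tag{2}$$
For LP this is the direction studied in [22]. For $\rho\ge2n$, the *Newton direction* is
$$\Delta z=-F''(z)^{-1}F'(z).\tag{3}$$
The next lemma shows that it is well defined. For LP, part (b) is proved in [21].

**Lemma 2.1** *Let $z\in\mathcal F^0$.*

*(a) $\Phi'(z)$ is a multiple of $\gamma'$ if and only if $z$ is central. If $\rho>n$, then $\Phi'(z)\ne0$.*

*(b) If $\rho\ge2n$, then $F''(z)$ is positive definite on $\mathcal L$.*

**Proof:** Put $G=W^{1/2}$ and $V=G^{-1}XG^{-1}=GSG$, so that $\|V\|^2=\gamma$.

(a) $\Phi'(z)$ is a multiple of $\gamma'$ exactly when, for some scalar $b$, we have $X^{-1}-bS\in L^\perp$ and $S^{-1}-bX\in L$. The inner product of these two matrices is $\|V^{-1}-bV\|^2$, so the condition is equivalent to $bXS=I$. In that case $\Phi'(z)=(\rho-n)\gamma'/\gamma$. This is nonzero, because $\gamma$ vanishes on $\Omega$ and is positive on $\mathcal F^0$.

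(b) For $h\in\mathcal L$ put $\delta=\gamma'[h]/\gamma$, $\tilde h=h-\delta z$, $\tau=z^{-1}\bullet\tilde h$ and $k=\rho-2n$. Then $\Phi'[h]=k\delta-\tau$ and $\Phi''[h,h]=-k\delta^2+2\delta\tau+\|\tilde h\|_z^2$. Hence
$$F''[h,h]/F=(\tau-(k-1)\delta)^2+(k-1)\delta^2+\|\tilde h\|_z^2.\tag{4}$$
Write $\tilde h=(GU_1G,\,G^{-1}U_2G^{-1})$. From $H_X\bullet H_S=0$ we get $U_1\bullet U_2=0$ and $V\bullet(U_1+U_2)=-\delta\gamma$. Therefore
$$\delta^2\gamma\le\|U_1\|^2+\|U_2\|^2\le\lambda_{\max}(V)^2\|\tilde h\|_z^2.$$
Since $n\ge2$, the number $\theta=\lambda_{\max}(V)^2/\gamma$ is less than $1$. As $k\geq 0$, (4) is at least $(1-\theta)\|\tilde h\|_z^2$. Finally, $\tilde h=0$ forces $\delta=0$ and hence $h=0$. ∎

## 3 Integrating the Two Vector Fields

Both directions are smooth on $\mathcal F^0$. Each $z^0\in\mathcal F^0$ therefore determines a unique maximal KMY trajectory and a unique maximal Newton trajectory, namely the solutions of $\dot z=\Delta z$ with $z(0)=z^0$. We write $\gamma_0=n\mu_0=\gamma(z^0)$.

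Along a KMY trajectory the eigenvalues of $XS$ are explicit. This extends the formula for the products $x_js_j$ in [22].

**Proposition 3.1** *A KMY trajectory exists for all $t\ge0$, and $\mu(t)=\mu_0e^{-(1-\sigma)t}$. Define $G(t)$ by*
$$\dot G=\tfrac12\dot WW^{-1}G,\qquad G(0)=W(0)^{1/2}.\tag{5}$$
*Then $GG^T=W$, the matrix $G^{-1}\dot G$ is symmetric, and $V=G^TSG=G^{-1}XG^{-T}$ satisfies*
$$V(t)^2=\mu(t)\,(I+e^{-\sigma t}E),\qquad E=V(0)^2/\mu_0-I,\qquad \operatorname{tr}E=0.\tag{6}$$
*The matrices $XS$ and $V^2$ are similar.*

**Proof:** The inner product of (2) with $S$ gives $\dot\gamma=-(1-\sigma)\gamma$.

Both $GG^T$ and $W$ solve the linear equation $\dot\Pi=\frac12\dot WW^{-1}\Pi+\frac12\Pi W^{-1}\dot W$ with the same initial value, so they coincide. Hence $M=G^{-1}\dot G=\frac12G^{-1}\dot WG^{-T}$ is symmetric, and $V^2=G^{-1}XSG$. The two expressions for $V$ give
$$\dot V=G^{-1}\dot XG^{-T}-\{M,V\}=G^T\dot SG+\{M,V\}.$$
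Adding them and using (2), we obtain $2\dot V=\sigma\mu V^{-1}-V$. The positive square root of the right side of (6) solves this equation, and (6) follows by uniqueness.

On bounded subintervals of $[0,\infty)$, $\gamma$ is bounded and $\det z=\det V^2$ is bounded away from zero. So $z$ stays in a compact subset of $\mathcal F^0$, and the solution continues for all $t\ge0$. ∎

For LP, the second assertion of the next proposition is contained in [22, Theorem 3.2].

**Proposition 3.2** *Let $z(t)$, $0\le t<u$, be a maximal forward Newton trajectory. Then*
$$F'(z(t))=e^{-t}F'(z^0).\tag{7}$$
*The trajectory is bounded, and $\gamma(z(t))\to0$ as $t\to u$.*

**Proof:** By (3), $\frac{d}{dt}F'(z)=-F'(z)$, which gives (7). By Lemma 2.1, $F$ decreases along the trajectory. The arithmetic-geometric mean inequality gives $F\ge n^n\gamma^{\rho-n}$, so $\gamma$ and $z$ are bounded.

Suppose that $\gamma$ stays away from zero along a sequence $t_i\to u$. Then so does $\det z=\gamma^\rho/F$, and $z(t_i)$ has a cluster point $\bar z\in\mathcal F^0$. If $u<\infty$, this contradicts maximality. If $u=\infty$, then (7) gives $F'(\bar z)=0$, contradicting Lemma 2.1(a). ∎

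## 4 Limits of the Trajectories

### 4.1 The Central Path

For each $\mu>0$ there is a unique central point $z_\mu=(X_\mu,S_\mu)$ with gap $n\mu$. The central path is a KMY trajectory by (6) with $E=0$. It is a Newton trajectory by (7) and Lemma 2.1(a).

*Strict complementarity* means that $X+S\succ0$ for some point of $\Omega$. It always holds in LP. We use the following known results.

**(F1)** As $\mu\to0$, $z_\mu$ converges to a point $z^*=(X^*,S^*)$ in the relative interior of $\Omega$ [7]. Under strict complementarity, $z^*$ is the analytic center of $\Omega$ [12], and $z_\mu$ is analytic at $\mu=0$ [6].

**(F2)** A semialgebraic function $\varphi:(0,r_0)\to\mathbb R^N$ that is not identically zero near $0$ has a convergent Puiseux expansion at $0$; see [3]. In particular, for some rational $a$ and some $\varphi_0\ne0$,
$$\varphi(r)=r^a(\varphi_0+o(1)),\qquad r\varphi'(r)=r^a(a\varphi_0+o(1)).$$

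The central path is semialgebraic, so (F2) applies to it.

### 4.2 The KMY Trajectories

**Theorem 4.1** *Let $\rho>n$. Every KMY trajectory satisfies*
$$\|z(t)-z_{\mu(t)}\|_{z_{\mu(t)}}=O(e^{-\sigma t}),$$
*and it converges to $z^*$.*

**Proof:** Let $\zeta_1,\dots,\zeta_{2n}>0$ be the eigenvalues of $z_\mu^{-1}z$, where $\mu=\mu(t)$. Since $z_\mu^{-1}=(S_\mu,X_\mu)/\mu$, identity (1) gives $\sum\zeta_i=2n$. By (6) and $\operatorname{tr}E=0$,
$$\sum_i(\zeta_i-1-\ln\zeta_i)=-\ln\det(I+e^{-\sigma t}E)=O(e^{-2\sigma t}).$$
Each summand is nonnegative, so all $\zeta_i$ tend to $1$. It follows that $\|z-z_\mu\|_{z_\mu}^2=\sum(\zeta_i-1)^2=O(e^{-2\sigma t})$. Since $\|h\|\le\|z_\mu\|\,\|h\|_{z_\mu}$, convergence follows from (F1). ∎

### 4.3 The Newton Trajectories

Fix $z^0\in\mathcal F^0$, and define
$$\ell(z)=(z^0)^{-1}\bullet z,\qquad \ell^*=\min_\Omega\ell,\qquad \Omega_0=\{z\in\Omega:\ell(z)=\ell^*\}.$$
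In LP, $\ell(x,s)=\sum_j(x_j/x_j^0+s_j/s_j^0)$. The affine function
$$g(z)=\rho\,\gamma(z)/\gamma_0-\ell(z)+\ell^*$$
has derivative $g'=\Phi'(z^0)$. It is nonpositive on $\Omega$, and its zeros in $\Omega$ form $\Omega_0$. With $\lambda(t)=e^{-t}F(z^0)/F(z(t))$, equation (7) becomes
$$\Phi'(z(t))=\lambda(t)\,g'.\tag{8}$$
This leads to a description of the trajectory by minimization problems.

**Lemma 4.1** *Along the Newton trajectory, $r=g(z(t))$ decreases from $r_0=g(z^0)$ to $0$, with $\dot r<0$ and $\lambda r\ge1$. All cluster points lie in $\Omega_0$. The point $z(r)$ with parameter $r$ is the unique minimizer of $F$ on $\{z\in\mathcal F^0:g(z)=r\}$, and $r\mapsto z(r)$ is semialgebraic.*

**Proof:** Let $\bar z\in\Omega_0$. For $0<\tau<1$ put $v_\tau=(1-\tau)\bar z+\tau z_\tau$, where $z_\tau$ is central. Then $v_\tau\succeq\tau z_\tau$ and $\gamma(v_\tau)=n\tau^2$. Hence $F(v_\tau)\le n^\rho\tau^{2\rho-3n}\to0$ and $v_\tau\to\bar z$ as $\tau\to0$. At $z=z(t)$, convexity and (8) give
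$$F(v_\tau)\ge F(z)+\lambda F(z)\,(g(v_\tau)-r).$$
Letting $\tau\to0$ yields $\lambda r\ge1$, so $r>0$. By Proposition 3.2, every cluster point lies in $\Omega$, and it satisfies $g\ge0$. It therefore lies in $\Omega_0$, and $r\to0$. Also $\dot r=-\lambda F\,g'[(F'')^{-1}g']<0$.

By (8), $z(r)$ is a stationary point of the strictly convex function $F$ on the convex slice $\{g=r\}$. It is thus the unique minimizer. It is also the only point of the slice at which $\Phi'$ is a multiple of $g'$. Since $\Phi'$ is a rational map for each fixed real $\rho$, this condition is semialgebraic. ∎

**Theorem 4.2** *Let $\rho\ge2n$. The Newton trajectory from $z^0$ converges to a point $z^\infty$ in the relative interior of $\Omega_0$, and $\dot z/\|\dot z\|$ converges. In LP, $z^\infty$ is the analytic center of $\Omega_0$.*

**Proof:** The function $z(r)$ is bounded and semialgebraic. By (F2) it converges to some $z^\infty\in\Omega_0$. Applying (F2) to $z(r)-z^\infty$ shows that its unit tangent converges as well.

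By (8), $\frac{d}{dr}\Phi(z(r))=\lambda$. The functions $\gamma(z(r))$ and $\det z(r)$ are positive and semialgebraic, so (F2) shows that $\lambda r$ has a finite limit $k$. For any $\bar z\in\Omega_0$, evaluating (8) at $z-\bar z$ gives
$$\rho-2n+z^{-1}\bullet\bar z=\lambda r\to k.\tag{9}$$
Thus $\bar z\preceq c\,z(r)$ for a constant $c$ and all small $r$, and so $\bar z\preceq c\,z^\infty$. For small $\eta>0$, the point $z^\infty+\eta(z^\infty-\bar z)$ is then positive semidefinite and belongs to $\Omega_0$. As $\bar z$ was arbitrary, $z^\infty$ is in the relative interior of $\Omega_0$.

In LP, regard $z$ as a vector in $\mathbb R^{2n}$. Let $\mathcal I$ be the support of $z^\infty$ and $\mathcal J$ its complement. Every $\bar z\in\Omega_0$ vanishes on $\mathcal J$. By (9), $\sum_{\mathcal I}\bar z_j/z_j^\infty=k-\rho+2n$ for all such $\bar z$. The choice $\bar z=z^\infty$ shows that this constant is $|\mathcal I|$, so
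$$k=\rho-|\mathcal J|.\tag{10}$$
Finally, $\sum_{\mathcal I}\ln(\bar z_j/z_j^\infty)\le\sum_{\mathcal I}(\bar z_j/z_j^\infty-1)=0$. Hence $z^\infty$ is the analytic center of $\Omega_0$. ∎

**Corollary 4.1** *Let $\rho\geq 2n$.*

*(a) The starting points whose Newton trajectories end in the relative interior of $\Omega$ form a submanifold of $\mathcal F^0$ of codimension $\dim\Omega$. In LP, these are exactly the starting points for which $z^\infty=z^*$.*

*(b) For almost every $z^0$, the limit is an exposed point of $\Omega$. In LP it is a vertex.*

*(c) In LP, the analytic center of every nonempty face of $\Omega$ is the limit for starting points arbitrarily close to any given central point.*

**Proof:** By Lemma 2.1, $F'$ is a diffeomorphism from $\mathcal F^0$ onto an open subset of $\mathcal L$. The set $\Omega_0$ is the face of $\Omega$ on which $F'(z^0)$ is maximal.

The limit is in the relative interior of $\Omega$ exactly when $\Omega_0=\Omega$, that is, when $F'(z^0)\perp T$. This holds at central points, and (a) follows. The support function of $\Omega$ is differentiable almost everywhere, which gives (b). For (c), let $v\in\mathcal L$ expose the given face. Then $F'(z_\mu)+\eta v$ exposes the same face, and for small $\eta>0$ it equals $F'(z^0)$ for some $z^0$ near $z_\mu$. ∎

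For example, take the LP with $x=(\xi,1-\xi)$ and $s=(y,y)$. Here $F=y^{\rho-2}/(\xi(1-\xi))$, and (7) says that $y(2\xi-1)/(\xi(1-\xi))$ is constant. As $y\to0$, the variable $\xi$ tends to $0$ or $1$ unless it starts at $1/2$.

## 5 Directions of Approach

### 5.1 Asymptotic Coordinates for the KMY Trajectories

Shift time on each KMY trajectory so that $\mu=e^{-(1-\sigma)t}$. Then
$$e^{-\sigma t}=\mu^\beta,\qquad \beta=\frac{n}{\rho-n}.$$

For $0<\mu\le1$, let $R$ be the solution of (5) along the central path, and put $M=R^{-1}\dot R$. Thus $M$ is symmetric, $X_\mu=\mu^{1/2}RR^T$, and $S_\mu=\mu^{1/2}R^{-T}R^{-1}$. Define
$$\Lambda_\mu h=\mu^{-1/2}(R^{-1}H_XR^{-T},\ R^TH_SR).$$
Then $\Lambda_\mu z_\mu=(I,I)$ and $\|\Lambda_\mu h\|=\|h\|_{z_\mu}$. The map $\Lambda_\mu$ takes $\mathcal L$ onto $L_\mu\times L_\mu^\perp$, where $L_\mu=R^{-1}LR^{-T}$. Let $P$ be the orthogonal projector onto $L_\mu$, and put
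$$K_\mu Y=\Lambda_\mu^{-1}(PY,\ Y-PY).$$
This is an isometry from $\mathbb S$ onto $(\mathcal L,\|\cdot\|_{z_\mu})$, and $\gamma'[K_\mu Y]=\mu\operatorname{tr}Y$. Every trajectory can therefore be written as
$$z(t)=z_\mu+K_\mu Y(t),\qquad Y(t)\in\mathbb S_0:=\{Y\in\mathbb S:\operatorname{tr}Y=0\}.$$
In these coordinates the linear part of the vector field is a multiple of the identity.

**Lemma 5.1** *For $Y\in\mathbb S_0$ with $\|Y\|\le\frac12$, the KMY equation takes the form*
$$\dot Y=-\sigma Y+N(t,Y),\qquad N(t,0)=0,\qquad \|\partial_YN(t,Y)\|\le c\|Y\|,$$
*with $c$ independent of $t$. Moreover, $\|\dot z-\dot z_\mu\|_{z_\mu}=O(\|Y\|)$ and $\mu\,dz_\mu/d\mu=K_\mu I$.*

**Proof:** Put $A=PY$, $B=Y-PY$ and $(a,b)=\Lambda_\mu\Delta z$. Scaling (2) gives $a\in L_\mu$, $b\in L_\mu^\perp$, and
$$a+\tilde Wb\tilde W=\sigma(I+B)^{-1}-(I+A),\qquad \tilde W(I+B)\tilde W=I+A,\quad \tilde W\succ0.\tag{11}$$
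Thus $(a,b)$ is a smooth function of $(Y,P)$ for $\|Y\|<1$. Since $P$ ranges over a compact manifold of projectors, the estimates below are uniform in $t$.

Let $(a_0,b_0)$ be the value of $(a,b)$ at $Y=0$. Then $(a,b)-(a_0,b_0)=O(\|Y\|)$, which is the velocity estimate. Also $a_0+b_0=-(1-\sigma)I$, which gives the formula for $K_\mu I$. Differentiating $\Lambda_\mu z_\mu=(I,I)$ yields
$$a_0=2M-\tfrac{1-\sigma}2I,\qquad b_0=-2M-\tfrac{1-\sigma}2I.$$
In particular, $M$ is a smooth function of $P$. Differentiating $\Lambda_\mu z=(I+A,I+B)$ and adding the two components, we get
$$\dot Y=a+b+(1-\sigma)(I+\tfrac12Y)-\{M,A-B\}.\tag{12}$$
Now $\tilde W=I+\frac12(A-B)+O(\|Y\|^2)$, so (11) gives
$$\begin{aligned}a+b&=-(1-\sigma)I-A-\sigma B-\tfrac12\{b_0,A-B\}+O(\|Y\|^2)\\&=-(1-\sigma)I-A-\sigma B+\{M,A-B\}+\tfrac{1-\sigma}2(A-B)+O(\|Y\|^2).\end{aligned}$$
When this is substituted in (12), the terms containing $M$ cancel and we obtain $\dot Y=-\sigma Y+O(\|Y\|^2)$. The right side of (12) is smooth in $(Y,P)$, so the bound on $\partial_YN$ follows. ∎

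**Lemma 5.2** *On each KMY trajectory, $y(t)=e^{\sigma t}Y(t)$ has a limit $Y_\infty\in\mathbb S_0$, and $\dot y\to0$. Thus*
$$z(t)=z_\mu+\mu^\beta K_\mu(Y_\infty+o(1)).\tag{13}$$
*Every $Y_\infty\in\mathbb S_0$ arises from exactly one maximal trajectory. The starting points for which $Y_\infty$ lies in a given proper subspace of $\mathbb S_0$ form a null set.*

**Proof:** We have $\dot y=\tilde N(t,y):=e^{\sigma t}N(t,e^{-\sigma t}y)$. On the ball $\|y\|\le2m$ and for large $t$, the map $\tilde N(t,\cdot)$ vanishes at $0$ and has Lipschitz constant $2cme^{-\sigma t}$. By Theorem 4.1, $y$ is bounded. Hence $\dot y=O(e^{-\sigma t})$, and $y$ converges.

Conversely, let $\|Y_\infty\|\le m$. Choose $t_1=t_1(m)\geq0$ so that $2me^{-\sigma t_1}\le\frac12$ and $\int_{t_1}^\infty2cme^{-\sigma t}dt\le\frac12$. The map
$$y\mapsto Y_\infty-\int_t^\infty\tilde N(\tau,y(\tau))\,d\tau$$
is then a contraction on the continuous functions $[t_1,\infty)\to\mathbb S_0$ bounded by $2m$. Its fixed point gives a trajectory and depends on $Y_\infty$ in a Lipschitz manner. Any trajectory with this limit solves the same equation on a later interval, so it is the same trajectory.

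Finally, fix a proper subspace of $\mathbb S_0$. The corresponding starting points are the images of $(Y_\infty,t)$ under countably many locally Lipschitz maps, obtained by flowing from $z(t_1(m))$. The domains of these maps have dimension at most $\dim\mathbb S-1$, whereas $\dim\mathcal A=\dim\mathbb S$. ∎

### 5.2 The Tangency Threshold

By (F2), there are rational numbers $\kappa,\omega$ and a nonzero $Q\in\mathcal L$ such that
$$z_\mu=z^*+\mu^\kappa(Q+o(1)),\qquad d(\mu):=\operatorname{diam}\{z\in\mathcal F:\gamma(z)\le n\mu\}\asymp\mu^\omega.$$
The set in the second formula contains $z_\mu$ and $z^*$, and $\gamma(z_\mu)=n\mu$. Hence $0\le\omega\le\kappa\le1$. Moreover, $\omega=0$ exactly when $\Omega$ is not a single point.

A trajectory is *tangent to the central path* if it converges to $z^*$ and $\dot z/\|\dot z\|\to-Q/\|Q\|$. By integration, this implies that $(z-z^*)/\|z-z^*\|\to Q/\|Q\|$.

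**Lemma 5.3** *$\|K_\mu\|\asymp\mu^\omega$ and $\|K_\mu I\|\asymp\mu^\kappa$.*

**Proof:** If $\|Y\|\le1$, the points $z_\mu\pm K_\mu Y$ are feasible and have gap at most $2n\mu$. So $2\|K_\mu\|\le d(2\mu)$.

Conversely, let $z\in\mathcal F$ have gap at most $n\mu$. By (1), $z_\mu^{-1}\bullet z\le2n$, and hence $\|z-z_\mu\|_{z_\mu}\le2n+\sqrt{2n}\le4n$. So $d(\mu)\le8n\|K_\mu\|$.

The second assertion follows from Lemma 5.1 and (F2). ∎

**Theorem 5.1** *Let $\rho>n$, and define*
$$\rho^*=n\left(1+\frac1{\kappa-\omega}\right),$$
*with $\rho^*=\infty$ if $\kappa=\omega$. All KMY trajectories are tangent to the central path if and only if $\rho<\rho^*$.*

**Proof:** The inequality $\rho<\rho^*$ is equivalent to $\beta+\omega>\kappa$. By (F2) and Lemmas 5.1–5.3,
$$\dot z_\mu=-(1-\sigma)\kappa\,\mu^\kappa(Q+o(1)),\qquad \|\dot z-\dot z_\mu\|=O(\mu^{\beta+\omega}).$$
This proves tangency when $\beta+\omega>\kappa$.

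Now let $\beta+\omega\le\kappa$, so that $\omega<\kappa$. Choose $\mu_i\to0$ such that $\mu_i^{-\omega}K_{\mu_i}$ converges to some $\bar K$. By Lemma 5.3, $\bar K\ne0$ and $\bar KI=0$. Hence $\bar K\mathbb S_0\ne\{0\}$. Along this sequence, (13) gives
$$\mu_i^{-\beta-\omega}(z-z^*)\to\bar KY_\infty+\chi Q,$$
where $\chi=1$ if $\beta+\omega=\kappa$, and $\chi=0$ otherwise. For a tangent trajectory this limit lies in the half-line $\mathbb R_+Q$. A translate of a nonzero subspace cannot lie in a half-line, so some $Y_\infty\in\mathbb S_0$ violates this condition. By Lemma 5.2, that $Y_\infty$ belongs to a trajectory. ∎

To describe the behavior at and above the threshold, we need to follow $R$. Let $W=\mu^{-1/2}X_\mu$. For a constant diagonal matrix $J$, put
$$\Theta=\mu^J,\qquad \hat W=\Theta^{-1}W\Theta^{-1},\qquad \hat R=\Theta^{-1}R.$$
Then $\hat R\hat R^T=\hat W$. With primes denoting $d/d\mu$, equation (5) becomes
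$$\mu\hat R'=\tfrac12\big(\mu\hat W'\hat W^{-1}+\hat WJ\hat W^{-1}-J\big)\hat R.\tag{14}$$
Also, $h=K_\mu Y$ is the unique solution in $\mathcal L$ of
$$H_X+WH_SW=\mu^{1/2}\,\Theta\hat RY\hat R^T\Theta.\tag{15}$$

Assume now that strict complementarity holds. After an orthogonal change of basis in each block, the indices split into sets $\mathcal B$ and $\mathcal N$ such that $X^*=\operatorname{diag}(X^*_{\mathcal B},0)$ and $S^*=\operatorname{diag}(0,S^*_{\mathcal N})$, with $X^*_{\mathcal B},S^*_{\mathcal N}\succ0$. Call a block of $\mathbb S$ *mixed* if both $X^*$ and $S^*$ are nonzero on it. Put
$$\mathcal C=\{h\in\mathcal L:(H_X)_{\mathcal{NN}}=0,\ (H_S)_{\mathcal{BB}}=0\}.$$
Then $\gamma'$ vanishes on $\mathcal C$, and $T$ consists of the elements of $\mathcal C$ whose $\mathcal{BN}$ parts vanish.

**Theorem 5.2** *Assume strict complementarity. Then $\kappa=1$, and the threshold is as follows.*

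*(i) If $\Omega$ is not a point, then $\omega=0$ and $\rho^*=2n$.*

*(ii) If $\Omega$ is a point and some block is mixed, then $\omega=\frac12$ and $\rho^*=3n$.*

*(iii) If $\Omega$ is a point and no block is mixed, then $\omega=1$ and $\rho^*=\infty$.*

*In cases (i) and (ii), the limit $K_0=\lim_{\mu\to0}\mu^{-\omega}K_\mu$ exists. Its range lies in $T$ in case (i), and in $\mathcal C$ in case (ii). Almost every KMY trajectory has $K_0Y_\infty\ne0$, and $\dot z/\|\dot z\|\to-v/\|v\|$, where*
$$v=\begin{cases}Q&\text{if }\rho<\rho^*,\\ Q+K_0Y_\infty&\text{if }\rho=\rho^*,\\ K_0Y_\infty&\text{if }\rho>\rho^*\text{ and }K_0Y_\infty\ne0.\end{cases}$$

**Proof:** Analyticity in (F1) gives $\kappa=1$. Differentiating $X_\mu S_\mu=\mu I$ at $\mu=0$ gives $(Q_X)_{\mathcal{NN}}=(S^*_{\mathcal N})^{-1}$.

Take $J=\operatorname{diag}(-\frac14I_{\mathcal B},\frac14I_{\mathcal N})$. Then $\hat W$ is analytic in $\sqrt\mu$. Its value at $0$ is $\operatorname{diag}(X^*_{\mathcal B},(S^*_{\mathcal N})^{-1})$, which is positive definite and commutes with $J$. In particular, $\hat R$ and $\hat R^{-1}$ are bounded. By (14), $\mu\hat R'=O(\sqrt\mu)$, so $\hat R$ converges.

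Since $R=\Theta\hat R$, for $h=K_\mu Y$ with $\|Y\|\le1$ we have
$$(H_X)_{\mathcal{NN}},\ (H_S)_{\mathcal{BB}}=O(\mu),\qquad (H_X)_{\mathcal{BN}},\ (H_S)_{\mathcal{BN}}=O(\sqrt\mu).\tag{16}$$

Case (i) is immediate. If $T=\{0\}$, the four submatrices in (16) determine $h\in\mathcal L$, so $\omega\ge\frac12$. If in addition no block is mixed, the $\mathcal{BN}$ parts are absent and $\omega=1$. This is case (iii).

If some block is mixed, then $\mathcal C$ is defined in $\mathcal L$ by fewer than $\dim\mathbb S=\dim\mathcal L$ equations, so it contains some $h\ne0$. For this $h$ we have $\|h\|_{z_\mu}=\|\Lambda_\mu h\|=O(\mu^{-1/2})$. Hence $\omega\le\frac12$, which proves (ii).

By (15), $K_\mu Y=\hat K_\mu(\hat RY\hat R^T)$, where $\hat K_\mu$ is semialgebraic in $\mu$ and $\|\hat K_\mu\|\asymp\mu^\omega$. From (F2) and $\mu\hat R'\to0$ we obtain
$$\mu^{-\omega}K_\mu\to K_0\ne0,\qquad \mu^{1-\omega}K_\mu'\to\omega K_0.$$
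In cases (i) and (ii), the statement about the range follows from (16). In these cases $K_0I=0$, so the kernel of $K_0$ in $\mathbb S_0$ is a proper subspace. Lemma 5.2 then gives $K_0Y_\infty\ne0$ almost everywhere.

Finally, differentiate $z=z_\mu+\mu^\beta K_\mu y$ and use $\dot y\to0$:
$$-\frac{\dot z}{1-\sigma}=\mu(Q+o(1))+(\beta+\omega)\mu^{\beta+\omega}(K_0Y_\infty+o(1)).$$
The three formulas for $v$ correspond to $\beta+\omega>1$, $\beta+\omega=1$ and $\beta+\omega<1$. In the middle case $v\ne0$, because $\gamma'[v]=\gamma'[Q]=n$. ∎

An LP has no mixed blocks, and case (i) is then the trichotomy of [22]. The proviso $K_0Y_\infty\neq0$ cannot be dropped, as the central path itself shows. Case (ii) covers every single-block SDP with a unique, strictly complementary solution and $X^*,S^*\neq0$.

Without strict complementarity, $\hat R$ need not converge. We show this for the $3\times3$ member of a known family of degenerate problems [5, Example 3.3]; see also [2]. Let $\mathcal A$ consist of the pairs
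$$X=\begin{pmatrix}1&x_1&x_2\\x_1&x_2&0\\x_2&0&x_3\end{pmatrix},\qquad S=\begin{pmatrix}s_3&0&-s_2\\0&2s_2&s_1\\-s_2&s_1&1\end{pmatrix},\qquad \gamma=x_3+s_3.\tag{17}$$

**Proposition 5.1** *For (17), $\rho^*=15$. If $\rho>15$, then along almost every KMY trajectory each unit vector of the $(x_1,s_1)$-plane is a cluster point of $(z-z^*)/\|z-z^*\|$. In particular, $\dot z/\|\dot z\|$ has no limit.*

**Proof:** The central path is $x_1=s_1=0$, $x_2=s_2=\sqrt{\mu/2}$, $x_3=s_3=3\mu/2$. So $\kappa=\frac12$. Feasibility and $\gamma\le3\mu$ imply
$$x_3,s_3=O(\mu),\qquad x_2,s_2=O(\mu^{1/2}),\qquad x_1,s_1=O(\mu^{1/4}).\tag{18}$$

Take $J=\operatorname{diag}(-\frac14,0,\frac14)$. Then $\hat W$ is constant and splits along the index sets $\{1,3\}$ and $\{2\}$, with blocks
$$\begin{pmatrix}1&1/\sqrt2\\1/\sqrt2&3/2\end{pmatrix}\quad\text{and}\quad 1/\sqrt2.$$
By (14), $\hat R$ splits in the same way. Its middle entry is $2^{-1/4}$, and its other block is $e^{\Xi\ln\mu}R_1$, where $R_1$ is invertible and
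$$\Xi=\frac18\begin{pmatrix}-1&\sqrt2\\-3/\sqrt2&1\end{pmatrix}.$$
The eigenvalues of $\Xi$ are $\pm i/\sqrt{32}$. The $(1,2)$ and $(3,2)$ entries of (15) show that the $(x_1,s_1)$-components of $K_\mu Y$ satisfy
$$\begin{pmatrix}x_1+s_1/2\\3s_1/\sqrt8\end{pmatrix}=2^{-1/4}\mu^{1/4}\,e^{\Xi\ln\mu}R_1\begin{pmatrix}Y_{12}\\Y_{32}\end{pmatrix}.\tag{19}$$
Together with (18) and Lemma 5.3, this gives $\omega=\frac14$ and $\rho^*=15$.

Let $\rho>15$, so that $\beta<\frac14$. For almost every trajectory, the $(1,2)$ and $(3,2)$ entries of $Y_\infty$ are not both zero. By (13) and (19), $\mu^{-\beta-1/4}(x_1,s_1)$ then approaches a periodic motion, in the variable $\ln\mu$, around an ellipse centered at the origin. By (18), the other coordinates of $z-z^*$ are $o(\mu^{\beta+1/4})$. ∎

### 5.3 The Newton Trajectories in Linear Programming

For Newton trajectories in LP there is no threshold. We use the notation of Section 4.3, with $k=\rho-|\mathcal J|$ as in (10). Note that $z^\infty\neq0$, since otherwise $\mathcal A=\mathcal L$ and $\gamma\equiv0$. Hence $|\mathcal J|\le2n-1$ and $k\ge1$.

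**Theorem 5.3** *Consider an LP with $\rho\ge2n$. The Newton trajectory from $z^0$ satisfies $z(r)=z^\infty+rq+o(r)$ and $\dot z/\|\dot z\|\to-q/\|q\|$, where $q$ is determined as follows.*

*(a) $q_{\mathcal J}$ is the $\mathcal J$-part common to all minimizers of $\varphi(h)=\gamma'[h]^\rho/\prod_{\mathcal J}h_j$ over $\{h\in\mathcal L:g'[h]=1,\ h_{\mathcal J}>0\}$.*

*(b) $q$ is the unique minimizer of $\sum_{\mathcal I}(h_j/z_j^\infty)^2$ over $\{h\in\mathcal L:h_{\mathcal J}=q_{\mathcal J}\}$.*

*If $k>1$, then $u=\infty$ and $re^{t/(k-1)}$ has a finite positive limit. If $k=1$, then $u<\infty$. The trajectory is never tangent to $\Omega$, and it is tangent to the central path only if $z^0$ is central.*

**Proof:** Evaluating (8) at $z^0-z$ and using $\rho\ge2n$ gives
$$z^{-1}\bullet z^0+\lambda(r_0-r)\le\rho\gamma_0/\gamma.$$
Thus $\gamma=O(z_j)$ for every $j$, and $\lambda\gamma=O(1)$ as $r\to0$. Since $\lambda r\ge1$, we get $\gamma=O(r)$.

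Next, $r>0$ means that $\ell(z)-\ell^*<\rho\gamma/\gamma_0$. Hoffman's bound [8] says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Here it gives $\operatorname{dist}(z,\Omega_0)=O(\gamma)$. Both $g$ and the coordinates in $\mathcal J$ vanish on $\Omega_0$. Therefore
$$r\asymp\gamma\asymp z_j\qquad(j\in\mathcal J).\tag{20}$$

Let $T_0=\{h\in\mathcal L:h_{\mathcal J}=0\}$. For $h\in T_0$, the points $z^\infty\pm\eta h$ are feasible for small $\eta$. It follows first that $\gamma'[h]=0$, and then that $g'[h]=0$. So (8) gives $\sum_{\mathcal I}h_j/z_j=0$, and in the limit the same holds for $z^\infty$.

By (F2), $z-z^\infty=r^a(q+o(1))$ with $0\ne q\in\mathcal L$, and $a\le1$ because $g(z)=r$. Subtracting the two identities just obtained and dividing by $r^a$, we find
$$\sum_{\mathcal I}h_jq_j/(z_j^\infty)^2=0\qquad(h\in T_0).\tag{21}$$
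If $a<1$, then (20) gives $q\in T_0$, and (21) with $h=q$ forces $q=0$, a contradiction. Hence $a=1$, $g'[q]=1$, $q_{\mathcal J}>0$ and $\gamma'[q]>0$. Equation (21) is the optimality condition for (b). The limit of the unit tangent follows from (F2), and $\gamma'[q]>0$ shows that $q\notin T$.

Multiplying (8) by $r$ and letting $r\to0$ gives
$$\rho\,\frac{\gamma'[h]}{\gamma'[q]}-\sum_{\mathcal J}\frac{h_j}{q_j}=k\,g'[h]\qquad(h\in\mathcal L).\tag{22}$$
So $q$ is a stationary point of the problem in (a).

Let $p$ be any feasible point of that problem. Then $z^\infty+\eta p\in\mathcal F^0$ for small $\eta>0$, so $\gamma'[p]>0$. The calculation leading to (4) applies to $\varphi$ at $p$, with the present $k\ge1$ and with $\delta=\gamma'[h]/\gamma'[p]$. It yields
$$\varphi''(p)[h,h]/\varphi(p)\ge\sum_{\mathcal J}(h_j/p_j-\delta)^2.$$
Suppose that $g'[h]=0$ and that the right side vanishes. Then $h-\delta p\in T_0$, so $\delta=g'[h]=0$ and $h_{\mathcal J}=0$. Thus $\varphi$ is strictly convex in $h_{\mathcal J}$ on the feasible set, which proves (a).

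For the rate, $F(z(r))=r^k(c+o(1))$ with $c>0$. Hence
$$e^{-t}F(z^0)=\lambda F=r^{k-1}(kc+o(1)),$$
which gives both assertions about $u$.

Finally, suppose that the trajectory is tangent to the central path. The central path is itself a Newton trajectory, and its functional $g'$ is a multiple of $\gamma'$. The two trajectories have the same set $\mathcal J$ and positively proportional vectors $q$. The left side of (22) is homogeneous in $q$, so $g'=\Phi'(z^0)$ is also a multiple of $\gamma'$. By Lemma 2.1(a), $z^0$ is central. ∎
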